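\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Force}{\mathit{Force}_0}
\newcommand{\Win}{\mathit{Win}}
\newcommand{\Sat}{\mathit{Sat}}
\newcommand{\Left}{\mathit{Left}}
\newcommand{\Lit}{\mathit{Lit}}
\newcommand{\Calls}{\mathit{Calls}}
\newcommand{\inp}{\mathit{in}}
\newcommand{\outp}{\mathit{out}}
\newcommand{\reach}{\mathit{reach}}

\title{Rabin Games in Time $2^n\cdot\mathrm{poly}$,\\ and the Trade-off between States and Pairs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Rabin game $G$ with $n$ states, $k$ pairs and arbitrary action alphabets can be solved, up to polynomial factors, in time $(k!)^{1+o(1)}$ by progress measures, or in time $2^{O(n)}$ by memoizing Rabin's 1972 recursion. We study how the two parameters can be traded against each other. First, we show that the recursion needs a table indexed by only one set of states. This gives a word-RAM algorithm running in time $O(|G|+n^32^n)$. A variant runs in time $2^\ell|G|^{O(1)}$, where $\ell\le n$ counts the states that occur in the pairs. Second, we consider solvers that access the arena only through its one-step forcing operator. Over unrestricted alphabets, we prove unconditionally that the optimal number of calls is $\min\{2^n,k!\}^{1\pm o(1)}$, up to a factor polynomial in $n$. Finally, on explicit arenas, any algorithm running in time $\max\{2^\ell,k!\}^{1-\varepsilon}|G|^{O(1)}$ would decide satisfiability of general Boolean circuits exponentially faster than exhaustive search. Both lower bounds come from a butterfly network that reads $N$ bits from an ordering of about $N/\log N$ pairs, using about $N$ states.
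\end{abstract}

\section{Introduction}

Rabin introduced his acceptance condition in proving that the monadic second-order theory of the infinite binary tree is decidable~\cite{Rab69}, and later applied it to Church's synthesis problem~\cite{Rab72}. The condition is a list of pairs $(L_i,R_i)$ of sets of states. It asks that, for some $i$, the play return to $L_i$ forever and eventually stay out of $R_i$. Deciding the winner of a game with this condition is the same problem as nonemptiness of Rabin tree automata. It is NP-complete~\cite{EJ99}, and it is the last step of the classical approach to temporal synthesis~\cite{PR89}.

Two kinds of upper bounds are known. Progress measures give a running time that is polynomial in the arena and nearly factorial in the number $k$ of pairs~\cite{MST24}. Di Stasio and Vardi~\cite{DV26} recently extracted the algorithm hidden in~\cite{Rab72} and showed that, with memoization, it runs in time $2^{O(n)}$ times a polynomial. Here $n$ counts only the states. The players' alphabets, which are exponentially large in synthesis, do not enter the exponent. Their work is motivated by the question of which trade-offs between the parameters are possible. What is the right base of the exponential? Can an algorithm that exploits both $n$ and $k$ do substantially better than either kind alone?

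Our first result is an algorithm with base two. A subproblem in Rabin's recursion classifies each state as unsafe, already won, or undecided, which allows $3^n$ subproblems. We show that the set of states already won need not be stored. To each set of safe states we attach one subset, its \emph{saturation}, and we recover the answer to every subproblem that arises by $O(n)$ table lookups. The running time is $O(|G|+n^32^n)$, so the alphabets and the pairs contribute only the time needed to read them (Theorem~\ref{thm:alg}). At the cost of a polynomial factor, the exponent $n$ can be lowered to the number $\ell$ of states that occur in the pairs (Corollary~\ref{cor:support}).

Our second result settles the trade-off for \emph{symbolic} solvers, by which we mean algorithms that inspect the arena only through the one-step forcing operator. The solvers of~\cite{DV26} are of this kind. When the alphabets are unrestricted, the optimal number of calls lies between
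\[
\min\{2^n,k!\}^{1-o(1)}\qquad\text{and}\qquad \min\{2^n,k!\}^{1+o(1)}\cdot n^3,
\]
whatever the relation between $n$ and $k$ (Theorem~\ref{thm:symbolic}). No complexity assumption is needed. In this model the factorial persists until $k$ reaches about $n/\log n$, and further pairs change only lower-order terms of the exponent.

Finally, we obtain the same picture for arbitrary algorithms on explicit arenas, with $\ell$ in place of $n$ and under an assumption. The upper bound is now $\min\{2^\ell,(k!)^{1+o(1)}\}\cdot|G|^{O(1)}$. We show that even the bound $\max\{2^\ell,k!\}^{1-\varepsilon}|G|^{O(1)}$ would allow satisfiability of circuits with $N$ inputs to be decided in time $2^{(1-\varepsilon^2)N}$ times a polynomial (Theorem~\ref{thm:circuit}).

The difficulty in the lower bounds is to be economical in both parameters at once. An ordering of $k$ pairs carries about $k\log k$ bits, but the known way of reading it~\cite{CPPST24} uses one state for each of the roughly $k^2$ comparisons. We read almost all of these bits with $1+o(1)$ states per bit.

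\section{Related work}

For games on graphs with $n$ vertices and $m$ edges, Piterman and Pnueli gave a ranking algorithm running in time $O(mn^{k+1}kk!)$~\cite{PP06}. After the quasi-polynomial algorithms for parity games~\cite{CJKLS22,JL17}, Majumdar, Sa\u{g}lam and Thejaswini obtained $\widetilde O(mn(k!)^{1+o(1)})$ by means of colourful universal trees~\cite{MST24}. Hausmann, Jurdzi\'nski and Piterman extended the use of universal trees to Streett and Emerson--Lei games, including symbolic algorithms~\cite{HJP26}. The factorial upper bound in Lemma~\ref{lem:index} is the construction of~\cite{MST24}, restated for the forcing operator.

Liang, Khoussainov and Xiao solve Rabin games on a graph $(V,E)$ in time $O((k|V|+2^{|V|}|E|)|V|)$ by dynamic programming over subarenas~\cite{LKX25}. Their table is also indexed by single sets, because in a graph a set of vertices determines a subgame. This fails for arenas with actions, where one must know which of the missing states are won and which are lost. Converting such an arena to a graph gives $n(1+|\Sigma^0|)$ vertices and so puts the alphabet into the exponent. Di Stasio and Vardi~\cite{DV26} avoid this by storing both the won and the lost states. Our algorithm builds on their presentation of Rabin's state-avoidance argument. Measuring a game by the number of states relevant to its condition goes back to McNaughton~\cite{McN93}, whose algorithm is factorial in that number.

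Calude \emph{et al.}~\cite{CJKLS22} and Casares \emph{et al.}~\cite{CPPST24} excluded time $2^{o(k\log k)}n^{O(1)}$ under the Exponential Time Hypothesis (ETH). As noted in~\cite{LKX25}, these results concern games with $k\le\sqrt n$. Moreover, recent preprints refute ETH~\cite{Ant26,MP26,Ope26}, so we do not use it. Those algorithms are for formulas of bounded clause width. To our knowledge they give no exponential saving for general circuits.

We take from~\cite{CPPST24} the idea that a strategy in a game with a central hub amounts to an ordering of the pairs, and the use of some pairs as markers. Our encoding also draws on three classical ideas. A growing set can carry a new message after each insertion, as in write-once memories~\cite{RS82}. Any function on sets of a fixed size can be treated as monotone~\cite{Ber82}. Variables can be encoded in large groups to avoid a constant-factor loss~\cite{LMS18}.

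\section{Preliminaries}

\subsection{Arenas and Games}

We write $[d]=\{1,\dots,d\}$, and logarithms are in base two. An \emph{arena} is a tuple $A=\langle V,\Sigma^0,\Sigma^1,\delta\rangle$, where $V$ is a finite set of states, $\Sigma^0$ and $\Sigma^1$ are finite nonempty alphabets, and $\delta:V\times\Sigma^0\times\Sigma^1\to V$. At a state $v$, Player~0 picks $\sigma^0$, Player~1 answers with $\sigma^1$, and the play proceeds to $\delta(v,\sigma^0,\sigma^1)$.

We call the sets $\delta(v,\sigma^0,\Sigma^1)$ the \emph{offers} of $v$. Thus Player~0 picks an offer and Player~1 picks one of its elements. Conversely, any assignment of a nonempty family of nonempty offers to each state defines an arena, by repeating offers and elements as needed. The \emph{forcing operator} is
\[
\Force(X)=\{v\in V \mid \text{some offer of $v$ is contained in } X\}.
\]

A \emph{Rabin game} $G=\langle A,\rho\rangle$ has a list $\rho$ of pairs $(L_1,R_1),\dots,(L_k,R_k)$ of subsets of $V$. A play \emph{satisfies} the pair $(L_i,R_i)$ if it visits $L_i$ infinitely often and $R_i$ finitely often. It satisfies $\rho$ if it satisfies some pair. To \emph{solve} $G$ is to compute the states from which Player~0 can ensure $\rho$.

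Let $n=|V|$ and $|G|=n|\Sigma^0||\Sigma^1|+nk$. The \emph{Rabin index} is $k$, and the \emph{Rabin number} is $r=|\bigcup_iR_i|$. The \emph{support} is $\bigcup_i(L_i\cup R_i)$, and its size is $\ell$. Hence $r\le\ell\le n$. Running times refer to a word RAM whose words are long enough to address the input and the tables. In particular, a set that indexes a table fits in a word. Counting bit operations instead costs a polynomial factor.

\subsection{Reachability-Rabin Games}

Let $F\subseteq P\subseteq V$. We regard $P$ as the \emph{safe} states and $F$ as the \emph{target}. Let $\Win(P,F)$ be the set of states in $P$ from which Player~0 can ensure that the play either reaches $F$ without first leaving $P$, or stays in $P$ forever and satisfies $\rho$. This is the reachability-Rabin game of~\cite{DV26} with unsafe set $V\setminus P$. The winning region of $G$ is $\Win(V,\emptyset)$. The set $\Win(P,F)$ is monotone in both arguments and contains $F\cup(P\cap\Force(F))$.

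In a Rabin game, Player~0 has a single positional strategy that wins from the whole winning region~\cite{EJ99,Kla94,Zie98}. Turning $F$ into winning sinks and $V\setminus P$ into losing sinks gives the following form of this theorem.

\begin{lemma}[\cite{EJ99,Kla94,Zie98}]\label{lem:pos}
Let $W=\Win(P,F)$. One can choose for each $v\in W\setminus F$ an offer contained in $W$, so that every infinite play that stays in $W\setminus F$ and follows these offers satisfies $\rho$.
\end{lemma}

We call such a choice a \emph{witness} for $(P,F)$. Since a witness never leaves $W$ before reaching $F$, we have
\begin{equation}\label{eq:local}
W\setminus F\subseteq\Force(W),\qquad\text{and}\qquad \Win(Q,F)=W\ \text{ whenever } W\subseteq Q\subseteq P.
\end{equation}

\section{Solving Rabin Games by Saturation}

In this section we define one set $\Sat(P)$ for each safe set $P$. We show that these sets determine $\Win(P,F)$ for all the targets $F$ that we need, and that they can be computed by induction on $P$.

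\subsection{Saturating a Safe Set}

A set $F\subseteq P$ is \emph{closed in $P$} if
\begin{enumerate}
\item[(C1)] for every $i$, if $R_i\cap P\subseteq F$ then $L_i\cap P\subseteq F$; and
\item[(C2)] $\Win(P,F)=F$.
\end{enumerate}
The set $P$ is closed in $P$, and by monotonicity an intersection of closed sets is closed. The \emph{saturation} $\Sat(P)$ is the least set closed in $P$.

Condition (C1) admits the states of $L_i$ without asking whether Player~0 can stay in $P$ from them. So $\Sat(P)$ is not a winning region. This is deliberate. A state may have been added to the target earlier in the recursion, by means of an offer that is no longer safe. Condition (C1) finds that state again without knowing the history. The next lemma shows that the omitted test can be made afterwards.

\begin{lemma}[The Saturation Lemma]\label{lem:sat}
If $\Sat(P)=P$, $F\subseteq P$, and $P\setminus F\subseteq\Force(P)$, then $\Win(P,F)=P$.
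\end{lemma}

\begin{proof}
No proper subset of $P$ is closed in $P$. Hence there is a chain $\emptyset=F_0\subsetneq F_1\subsetneq\dots\subsetneq F_m=P$ in which each step is of one of two kinds. In a \emph{pair step}, $F_t=F_{t-1}\cup(L_i\cap P)$ for some $i$ with $R_i\cap P\subseteq F_{t-1}$. In a \emph{game step}, $F_t=\Win(P,F_{t-1})$. Call $F_t\setminus F_{t-1}$ \emph{layer} $t$.

Let $v\in P\setminus F$ lie in layer $t$. If step $t$ is a pair step, Player~0 picks at $v$ any offer contained in $P$, which exists by assumption. If it is a game step, Player~0 follows a fixed witness for $(P,F_{t-1})$. A play under this strategy does not leave $P$ before reaching $F$.

Suppose that the play never reaches $F$, and let $t$ be the least layer that it visits infinitely often. From some point on it avoids $F_{t-1}$. If step $t$ is a pair step for $i$, then the play visits $L_i$ infinitely often and $R_i$ finitely often. If it is a game step, then the witness leads from layer $t$ only into $F_t$. So the play eventually stays in layer $t$ and follows the witness. In both cases it satisfies $\rho$.
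\end{proof}

\subsection{Recovering the Winning Region for a Target}

A set $F\subseteq P$ is \emph{grounded in $P$} if $F\subseteq\Sat(Q)$ for every $Q$ with $F\subseteq Q\subseteq P$. The empty set is grounded in every $P$. A set grounded in $P$ is also grounded in every subset of $P$ that contains it.

\begin{lemma}[The Recovery Lemma]\label{lem:recover}
Let $F$ be grounded in $P$. Define $Q_0=P$ and
\[
Q_{t+1}=F\cup\bigl(\Sat(Q_t)\cap\Force(Q_t)\bigr).
\]
This sequence is descending, and its limit is $\Win(P,F)$.
\end{lemma}

\begin{proof}
Since $\Sat(Q_t)\subseteq Q_t$, we have $F\subseteq Q_{t+1}\subseteq Q_t$ for all $t$. As $F$ is grounded, $F\subseteq\Sat(Q_t)$ for all $t$.

Let $W=\Win(P,F)$. Clearly $W\subseteq Q_0$. If $W\subseteq Q_t$, then \eqref{eq:local} and (C2) give
\[
W=\Win(Q_t,F)\subseteq\Win(Q_t,\Sat(Q_t))=\Sat(Q_t).
\]
Also $W\setminus F\subseteq\Force(W)\subseteq\Force(Q_t)$. Hence $W\subseteq Q_{t+1}$, and so the limit $Q$ contains $W$.

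The limit satisfies $Q=F\cup(\Sat(Q)\cap\Force(Q))$. Together with $F\subseteq\Sat(Q)$, this gives $\Sat(Q)=Q$ and $Q\setminus F\subseteq\Force(Q)$. By the Saturation Lemma, $Q=\Win(Q,F)\subseteq W$.
\end{proof}

\subsection{Computing Saturations by Induction on the Safe Set}

Let $\Left(X)=\bigcup\{L_i\mid R_i\subseteq X\}$. We enlarge a set $F\subseteq P$ by three \emph{updates}:
\begin{enumerate}
\item[(U1)] $F'=F\cup\bigl(P\cap\Left(F\cup(V\setminus P))\bigr)$;
\item[(U2)] $F'=F\cup(P\cap\Force(F))$;
\item[(U3)] $F'=\Win(P\setminus\{u\},F)$, for a state $u\in P\setminus F$.
\end{enumerate}
Update (U1) leaves $F$ unchanged exactly when (C1) holds.

\begin{lemma}\label{lem:grounded}
If $F$ is grounded in $P$, then so is the result $F'$ of any update.
\end{lemma}

\begin{proof}
Let $F'\subseteq Q\subseteq P$. Since $F\subseteq F'$, we have $F\subseteq\Sat(Q)$.

A state added by (U1) lies in $L_i\cap Q$ for some $i$ with $R_i\cap P\subseteq F$. Then $R_i\cap Q\subseteq\Sat(Q)$, so the state belongs to $\Sat(Q)$ by (C1).

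For (U2), we have $F'\subseteq F\cup(Q\cap\Force(F))\subseteq\Win(Q,F)$. For (U3), equation \eqref{eq:local} gives $F'=\Win(F',F)\subseteq\Win(Q,F)$. In both cases $F'\subseteq\Win(Q,\Sat(Q))=\Sat(Q)$.
\end{proof}

The next lemma is a form of Rabin's state-avoidance argument~\cite{Rab72,DV26}.

\begin{lemma}\label{lem:avoid}
If no update changes $F\subseteq P$, then $F$ is closed in $P$.
\end{lemma}

\begin{proof}
Condition (C1) holds because (U1) does not change $F$. Suppose that $W=\Win(P,F)\neq F$. Fix a witness for $(P,F)$, and consider the graph on $W\setminus F$ whose edges are the moves that it allows. Let $D$ be a bottom strongly connected component. The chosen offer of every state in $D$ is contained in $D\cup F$.

If $D$ is a single state without a loop, then (U2) adds that state to $F$, a contradiction. Otherwise some play follows the witness, stays in $D$, and visits every state of $D$ infinitely often. It satisfies some pair $i$, so $L_i\cap D\ne\emptyset$ and $R_i\cap D=\emptyset$. Since $L_i\cap P\not\subseteq F$, condition (C1) yields a state $u\in(R_i\cap P)\setminus F$. As $u\notin D$, the witness shows that $D\subseteq\Win(P\setminus\{u\},F)$. So (U3) changes $F$, again a contradiction.
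\end{proof}

\subsection{Pseudocode and Complexity Analysis}

Algorithm~\ref{alg:main} applies the updates until nothing changes. It uses the Recovery Lemma to carry out (U3).

\begin{algorithm}[ht]
\caption{\textsc{SolveRabin-Saturation}$(A,\rho)$}\label{alg:main}
\begin{algorithmic}[1]
\Function{Recover}{$Q,F$}
  \Repeat
    \State $Q_{\mathit{old}}\gets Q$;\quad $Q\gets F\cup(\mathit{Table}[Q]\cap\Force(Q))$
  \Until{$Q=Q_{\mathit{old}}$}
  \State \Return $Q$
\EndFunction
\ForAll{$P\subseteq V$, in order of increasing size}
  \State $F\gets\emptyset$
  \Repeat
    \State $F_{\mathit{old}}\gets F$
    \State $F\gets F\cup(P\cap\Left(F\cup(V\setminus P)))$ \Comment{(U1)}
    \State $F\gets F\cup(P\cap\Force(F))$ \Comment{(U2)}
    \ForAll{$u\in P$}
      \If{$u\notin F$} $F\gets\textsc{Recover}(P\setminus\{u\},F)$ \Comment{(U3)}
      \EndIf
    \EndFor
  \Until{$F=F_{\mathit{old}}$}
  \State $\mathit{Table}[P]\gets F$
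\EndFor
\State \Return $\textsc{Recover}(V,\emptyset)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
A Rabin game $G$ with $n$ states, any number of pairs, and any alphabets can be solved deterministically in time $O(|G|+n^32^n)$, with $O(2^n)$ words of working space.
\end{theorem}

\begin{proof}
We show by induction on $|P|$ that $\mathit{Table}[P]=\Sat(P)$. The set $F$ is initially grounded in $P$. As long as it is grounded, a call $\textsc{Recover}(P\setminus\{u\},F)$ returns $\Win(P\setminus\{u\},F)$. This follows from the Recovery Lemma, since the call reads only entries for proper subsets of $P$. So every change to $F$ is an update, and $F$ stays grounded by Lemma~\ref{lem:grounded}. In particular, $F\subseteq\Sat(P)$.

Updates only enlarge $F$, so in the last pass none of them changes it. By Lemma~\ref{lem:avoid} the final $F$ is closed, and hence equals $\Sat(P)$. The last line then returns $\Win(V,\emptyset)$ by the Recovery Lemma.

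For the running time, we tabulate $\Force$ and $\Left$ beforehand by Yates's method~\cite{Yat37}. Start with two arrays of empty sets, indexed by the subsets of $V$. In the first, insert each state $v$ at each of its offers. In the second, insert the elements of each $L_i$ at the index $R_i$. Then, for each $v\in V$ in turn and every $X\ni v$, add the entry at $X\setminus\{v\}$ to the entry at $X$. This takes time $O(|G|+n2^n)$.

For each $P$ there are at most $n+1$ passes. Each pass makes at most $n$ calls to \textsc{Recover}, and each call takes $O(n)$ steps.
\end{proof}

The states outside the support can be removed from the exponent.

\begin{corollary}\label{cor:support}
A Rabin game $G$ with support of size $\ell$ can be solved in time $O(2^\ell(|G|+\ell^3))$.
\end{corollary}

\begin{proof}
Let $K$ be the support. For $X\subseteq K$, let $\mathit{First}(X)$ be the set of states from which Player~0 can ensure that $K$ is visited and that the first visit is to $X$. This is a reachability game with unsafe set $K\setminus X$, and it is solvable in time $O(|G|)$.

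Define a game $G'$ with condition $\rho$ on $K\cup\{\bot\}$, where $\bot$ is a losing sink. The offers of $v\in K$ are $\{\bot\}$ and all $X\subseteq K$ with $v\in\Force(\mathit{First}(X))$. Such an $X$ is nonempty, and $\mathit{First}$ is monotone. So the forcing operator of $G'$ can be tabulated in time $O(2^\ell|G|)$. Algorithm~\ref{alg:main} then finds the winning region $W'$ of $G'$ within the stated bound.

We claim that the winning region of $G$ is $\mathit{First}(W')$. A winning strategy in $G'$ can be simulated in $G$ by playing a reachability strategy for each offer chosen. This preserves the sequence of visits to $K$, which determines the winner. Conversely, under a positional winning strategy in $G$, every play from a winning state visits $K$ infinitely often. For a winning $v\in K$, the set of states at which the next visit to $K$ can occur is therefore an offer of $v$ in $G'$. Each play of $G'$ that follows these offers is the projection of a winning play of $G$. So $W'$ consists of the winning states of $G$ that lie in $K$, and from any winning state the first visit to $K$ can be forced to lie in $W'$.
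\end{proof}

\begin{remark}
A positional winning strategy can be found with polynomially many further runs. Repeatedly split the offers of a state into two halves, and keep a half that preserves the winning region. Lemma~\ref{lem:pos} guarantees that one half does. Theorem~\ref{thm:alg} also decides nonemptiness of Rabin tree automata of any arity, by taking the sets of states in the transitions as offers.
\end{remark}

\section{Reading Many Bits from Few Rabin Pairs}

This section constructs the arena used in both lower bounds. In it, Player~0 in effect chooses $N$ bits, and an arbitrary test can then be applied to them.

\subsection{Games Played in Rounds}

Suppose that every cycle of an arena passes through one state, the \emph{hub}. A \emph{round} is a path from the hub to the next visit to the hub. Suppose also that each round meets $L_i$ for exactly one index $i$, and meets $R_j$ for exactly one index $j$. We call $(i,j)$ the \emph{type} of the round.

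A \emph{schedule} $\tau$ assigns a real number, its \emph{time}, to each index. A round of type $(i,j)$ is \emph{on time} if $\tau(i)<\tau(j)$. The following lemma abstracts the argument of~\cite{CPPST24}.

\begin{lemma}\label{lem:schedule}
In such a game, Player~0 wins from the hub iff, for some schedule, Player~0 can force the first round to be on time.
\end{lemma}

\begin{proof}
If Player~0 can force one round to be on time, then Player~0 can do so in every round. Among the types $(i,j)$ that occur infinitely often in the resulting play, take one with $\tau(i)$ least. Then $L_i$ is visited infinitely often. If $R_i$ were too, some type $(i',i)$ would occur infinitely often, with $\tau(i')<\tau(i)$. So the play satisfies pair $i$.

Conversely, fix a positional winning strategy, and view the types of the rounds that it allows as arcs of a directed graph on the indices. If this graph had a cycle, Player~1 could repeat the corresponding rounds forever. Every index whose left-hand side is visited would then have its right-hand side visited infinitely often, and Player~0 would lose. So the graph is acyclic, and a topological order gives the schedule.
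\end{proof}

\subsection{The Butterfly Arena}

Fix integers $d\ge2$ and $h,M\ge1$.

\paragraph{The network.}
We use $M$ disjoint copies of the $d$-ary butterfly of depth $h$. A \emph{wire} is a triple $(m,t,w)$ with $m\in[M]$, level $t\in\{0,\dots,h\}$, and a word $w\in[d]^h$. The wires of level $0$ are the \emph{sources}. A \emph{switch} is a tuple $g=(m,t,p,q)$ with $m\in[M]$, level $t\in[h]$, $p\in[d]^{t-1}$ and $q\in[d]^{h-t}$. Its inputs and outputs are
\[
\inp(g,i)=(m,t-1,piq),\qquad \outp(g,c)=(m,t,pcq)\qquad(i,c\in[d]).
\]
There are $s=Mhd^{h-1}$ switches. Each wire of positive level is an output of exactly one switch, and each wire of level below $h$ is an input of exactly one switch.

There is also a \emph{marker} $x_w$ for each $w\in[d]^h$, shared by all copies. For $g=(m,t,p,q)$ and $c\in[d-1]$, let $x(g,c)=x_w$, where $w$ is the lexicographically last word with prefix $pc$. The Rabin pairs will be indexed by the sources and the markers, so $k=(M+1)d^h$.

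\paragraph{The code.}
Let $b$ be the least even number with $\binom b{b/2}\ge d$. Fix distinct subsets $C_0,\dots,C_{d-1}$ of $[b]$, each of size $b/2$, with $C_1=[b]\setminus C_0$. For $T\subseteq[d]$, let $C(T)=C_j$, where $j$ is the sum of the elements of $T$ modulo $d$.

For $c\in[d-1]$, the sums of the $c$-element subsets of $[d]$ fill an interval of $c(d-c)+1\ge d$ integers. Hence every $a\in[b]$ belongs to $C(T)$ for some $T$ of size $c$. This ensures that every state below has an offer.

\paragraph{The states.}
In the following list, $T$ ranges over subsets of $[d]$.
\begin{enumerate}
\item Each wire $e$ has two states, $e^-$ and $e^+$. If $e$ is a source, both move to the hub. If $e=\outp(g,c)$, then
\begin{align*}
e^- &\text{ has the offers } \{\inp(g,i)^-\mid i\in T\} \text{ for } |T|=c,\\
e^+ &\text{ has the offers } \{\inp(g,i)^+\mid i\notin T\} \text{ for } |T|=c-1.
\end{align*}
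\item For each switch $g$ and $c\in[d-1]$, there is a \emph{guard} $z_{g,c}$, which moves to $\outp(g,c)^-$.
\item For each switch $g$, $c\in[d-1]$ and $a\in[b]$, there is a \emph{data state} $y_{g,c,a}$. Its offers are the sets $\{\inp(g,i)^+\mid i\notin T\}$ with $|T|=c$ and $a\in C(T)$.
\item There is a \emph{tester}, to be chosen later. This is a set of further states with a distinguished root. Their offers consist of tester states and data states, and there is no cycle among tester states.
\item The hub has a single offer, consisting of all guards and the root of the tester.
\end{enumerate}
The tester \emph{accepts} a set $Y$ of data states if, from the root, Player~0 can force the first data state visited to lie in $Y$. Acceptance is preserved when $Y$ is enlarged.

\paragraph{The pairs.}
A source $e$ has the pair $(L_e,R_e)=(\{e^-\},\{e^+\})$. A marker $x$ has the pair
\[
L_x=\{y_{g,c,a}\mid x(g,c)=x\},\qquad R_x=\{z_{g,c}\mid x(g,c)=x\}.
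\]
Every cycle passes through the hub, and there are two kinds of rounds. A round through a guard $z_{g,c}$ descends to $e^-$ for some source $e$, and has type $(e,x(g,c))$. A round through the tester visits one data state $y_{g,c,a}$, descends to $e^+$ for some source $e$, and has type $(x(g,c),e)$. So Lemma~\ref{lem:schedule} applies.

\subsection{What a Schedule Can Encode}

We extend a schedule $\tau$ from the sources to all wires by letting each switch sort its inputs. That is, $\tau(\outp(g,c))$ is the $c$-th smallest of the $d$ numbers $\tau(\inp(g,i))$, counted with multiplicity.

A schedule is \emph{admissible} if $\tau(\outp(g,c))<\tau(x(g,c))$ for all $g$ and all $c\in[d-1]$. The data state $y_{g,c,a}$ is \emph{lit} if there is a set $T$ with $|T|=c$ and $a\in C(T)$ such that
\[
\tau(\inp(g,i))>\tau(x(g,c))\quad\text{for all } i\notin T.
\]
Let $\Lit(\tau)$ be the set of lit data states.

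\begin{lemma}\label{lem:lit}
Player~0 wins from the hub iff the tester accepts $\Lit(\tau)$ for some admissible schedule $\tau$.
\end{lemma}

\begin{proof}
Fix $\tau$ and a real number $\theta$. The $c$-th smallest of $d$ numbers is below $\theta$ iff at least $c$ of them are below $\theta$. It is above $\theta$ iff at least $d-c+1$ of them are above $\theta$. Induction on the level of $e$ therefore gives two facts. From $e^-$, Player~0 can force the descent to end at a source of time below $\theta$ iff $\tau(e)<\theta$. From $e^+$, Player~0 can force it to end at a source of time above $\theta$ iff $\tau(e)>\theta$.

Take $\theta=\tau(x(g,c))$. Player~0 can finish a round on time from $z_{g,c}$ iff $\tau(\outp(g,c))<\theta$, and from $y_{g,c,a}$ iff this state is lit. At the hub, Player~1 may choose any guard or the tester. So Player~0 can force the round to be on time iff $\tau$ is admissible and the tester accepts $\Lit(\tau)$. Now apply Lemma~\ref{lem:schedule}.
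\end{proof}

A \emph{setting} $\pi$ assigns a permutation $\pi_g$ of $[d]$ to each switch $g$. Write $\pi_g[c]=\{\pi_g(1),\dots,\pi_g(c)\}$, and put
\[
Y_g(\pi_g)=\{y_{g,c,a}\mid c\in[d-1],\ a\in C(\pi_g[c])\},\qquad Y(\pi)=\bigcup_gY_g(\pi_g).
\]

\begin{lemma}[The Encoding Lemma]\label{lem:encode}
\leavevmode
\begin{enumerate}
\item[(a)] For each $g$, the $d!$ sets $Y_g(\pi_g)$ are distinct, and each has size $(d-1)b/2$.
\item[(b)] For every admissible $\tau$ there is a setting $\pi$ with $\Lit(\tau)\subseteq Y(\pi)$.
\item[(c)] For every setting $\pi$ there is an admissible $\tau$ with $Y(\pi)\subseteq\Lit(\tau)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The size is immediate. The set $Y_g(\pi_g)$ determines $\pi_g(1)+\dots+\pi_g(c)$ modulo $d$ for every $c<d$. Taking differences gives $\pi_g(1),\dots,\pi_g(d-1)$, and hence $\pi_g$.

(b) Let $\pi_g$ list the inputs of $g$ in order of nondecreasing time. By admissibility, every input in $\pi_g[c]$ has time below $\tau(x(g,c))$. So if $T$ shows that $y_{g,c,a}$ is lit, then $\pi_g[c]\subseteq T$. Both sets have size $c$. Hence $T=\pi_g[c]$ and $y_{g,c,a}\in Y(\pi)$.

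(c) At each switch $g$, connect input $\pi_g(c)$ to output $c$. This partitions the wires into \emph{routes}, each leading from a source to a wire of level $h$. Let $\mathrm{rank}(w)$ be the position of $w$ in the lexicographic order of $[d]^h$. Give a source the time $\mathrm{rank}(w)$ if its route ends in a wire $(m,h,w)$. Give the marker $x_w$ the time $\mathrm{rank}(w)+\frac12$.

A switch of level $t$ changes only the $t$-th letter of the word. Hence, for $g=(m,t,p,q)$, the route through input $\pi_g(c)$ and output $c$ ends in a word with prefix $pc$.

We claim that every wire has the same time as the source of its route. Suppose that this holds for the inputs of $g$. Then the time of input $\pi_g(c)$ is the rank of a word with prefix $pc$. These times increase with $c$, so input $\pi_g(c)$ is the $c$-th earliest and passes its time to output $c$. The claim follows by induction on the level.

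The time of $x(g,c)$ lies above the ranks of all words with prefix $pc'$ for $c'\le c$, and below those for $c'>c$. So the inputs in $\pi_g[c]$ are earlier than $x(g,c)$, and all other inputs of $g$ are later. Thus $\tau$ is admissible, and $T=\pi_g[c]$ shows that $y_{g,c,a}$ is lit for each $a\in C(\pi_g[c])$.
\end{proof}

Since acceptance is monotone, Lemmas~\ref{lem:lit} and~\ref{lem:encode} together give the main property of the construction.

\begin{theorem}\label{thm:butterfly}
For every tester, Player~0 wins from the hub of the butterfly arena iff the tester accepts $Y(\pi)$ for some setting $\pi$.
\end{theorem}

\subsection{Size Analysis}

Let $\beta=\lfloor\log d!\rfloor$ be the number of bits that one switch can hold.

\begin{lemma}\label{lem:size}
For every $\varepsilon>0$ there is a $d$ such that, for all large $N$, one can choose $h$ and $M$ with the following properties:
\begin{enumerate}
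\item $\beta s\ge N$;
\item there are at most $(1+\varepsilon)N-1$ states outside the tester;
\item $k=O(N/\log N)$ and $\log k!\le(1+\varepsilon)N$;
\item the Rabin number is at most $\varepsilon N$.
\end{enumerate}
The game, apart from the tester, can be built in time polynomial in $N$.
\end{lemma}

\begin{proof}
We have $b\ge\log d$. Since $\binom b{b/2}\ge2^b/(b+1)$, also $b\le\log d+O(\log\log d)$. Moreover $\beta=d\log d-O(d)$. So we can fix $d$ with
\[
\frac{d\log d}{\beta}\le\frac{d(b+3)}{\beta}<1+\varepsilon\qquad\text{and}\qquad\frac d\beta<\varepsilon .
\]
Now let $N\to\infty$, and put
\[
h=\left\lfloor\log_d\frac N{\log^2N}\right\rfloor,\qquad M=\left\lceil\frac N{\beta hd^{h-1}}\right\rceil .
\]
Then $h\log d=(1-o(1))\log N$ and $\beta hd^{h-1}=O(N/\log N)$. It follows that $M\to\infty$ and $N\le\beta s\le(1+o(1))N$.

The number of sources is $Md^h=sd/h=O(N/\log N)$, and $k=(1+o(1))sd/h$. Therefore
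\[
\log k!\le k\log N=(1+o(1))\,sd\log d=(1+o(1))\,\frac{d\log d}\beta\,N .
\]
Each switch contributes $2d$ states for its outputs, $d-1$ guards, and $(d-1)b$ data states. So the number of states outside the tester is at most
\[
1+2Md^h+sd(b+3)=(1+o(1))\,\frac{d(b+3)}\beta\,N .
\]
Finally, the Rabin number is $Md^h+s(d-1)\le(1+o(1))Nd/\beta$. For fixed $d$, every wire state, guard and data state has a bounded number of offers, each of bounded size. Hence the construction takes polynomial time.
\end{proof}

\section{The Trade-off between States and Pairs}

\subsection{Symbolic Solvers}

A \emph{symbolic solver} receives $V$ and $\rho$, and learns about the arena only by calling $\Force$ on sets of its choice. Its other computation is unrestricted. Let $\Calls(n,k)$ be the least worst-case number of calls with which a deterministic symbolic solver solves all Rabin games with at most $n$ states and at most $k$ pairs, over arbitrary alphabets. Trivially $\Calls(n,k)\le2^n$. Algorithm~\ref{alg:main} shows that the remaining computation can also be kept within a polynomial factor of $2^n$.

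For small $k$, we use the colourful universal trees of~\cite{MST24}. We include a proof because the bound is needed for the forcing operator rather than for an explicit graph.

\begin{lemma}[after \cite{MST24}]\label{lem:index}
$\Calls(n,k)\le2^{k+2}\,k!\,n^3$.
\end{lemma}

\begin{proof}
For $J\subseteq[k]$ and $m\ge0$ we define a list $\mathcal U(J,m)$ of \emph{positions}. Each position $p$ has a set $B_p\subseteq V$ of admitted states. The list $\mathcal U(J,0)$ is empty. For $m\ge1$, the list $\mathcal U(J,m)$ is the concatenation of
\[
\mathcal U(J,\lfloor m/2\rfloor),\quad\text{one \emph{plain} position},\quad\text{one \emph{block} for each }j\in J,\quad\mathcal U(J,\lfloor m/2\rfloor).
\]
The plain position admits $V$. The block for $j$ consists of a \emph{head} admitting $L_j$, followed by $\mathcal U(J\setminus\{j\},m)$, with $R_j$ removed from all admitted sets in the block. Number the positions from $1$. Let $\reach(p)=p-1$ if $p$ is plain. If $p$ is a head, let $\reach(p)$ be the last position of its block.

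Let $f(j,m)$ be one more than the length of the list when $|J|=j$. Then $f(j,0)=1$ and $f(j,m)=2f(j,\lfloor m/2\rfloor)+jf(j-1,m)$, where the last term is absent for $j=0$. By induction, $f(j,m)\le2^{j+2}j!\,m^2$ for $m\ge1$, since each of the two terms is at most half of this bound.

Consider a directed graph on a subset of $V$. A labelling $\mu$ of its vertices by positions is \emph{valid} if $v\in B_{\mu(v)}$ for each vertex, and $\mu(w)\le\reach(\mu(v))$ for each edge $(v,w)$. Edges to strictly earlier positions always meet this requirement.

\emph{If a valid labelling exists, all infinite paths satisfy $\rho$.} The least label that occurs infinitely often on a path cannot be plain, so it is the head of a block, say for $j$. No position in that block reaches beyond the block. So the labels eventually stay in the block, and the path satisfies pair $j$.

\emph{If the graph has at most $m$ vertices and each infinite path satisfies a pair in $J$, it has a valid labelling by $\mathcal U(J,m)$.} We use induction on $|J|+m$, the empty graph being trivial. Order the strongly connected components so that edges between components go backwards. Choose a component $D$ with at most $m/2$ vertices on either side, and label the two sides by the two copies of $\mathcal U(J,\lfloor m/2\rfloor)$. If $D$ is a single vertex without a loop, give it the plain position. Otherwise, a path visiting all of $D$ infinitely often satisfies some pair $j\in J$, so $D\cap R_j=\emptyset$. Send $D\cap L_j$ to the head of the block for $j$. Infinite paths in $D\setminus L_j$ satisfy pairs in $J\setminus\{j\}$, so this set can be labelled by the rest of the block.

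Now take $\mathcal U([k],n)$, with last position $z$, and consider the greatest solution of the monotone system
\[
X_0=\emptyset,\qquad X_p=X_{p-1}\cup\bigl(B_p\cap\Force(X_{\reach(p)})\bigr)\quad(1\le p\le z).
\]
We claim that $X_z$ is the winning region. The graph of a witness for $(V,\emptyset)$ has a valid labelling $\mu$. The sets $\{v\mid\mu(v)\le p\}$ satisfy the system with $\subseteq$ in place of $=$, so $X_z$ contains the winning region. Conversely, label each $v\in X_z$ by the least $p$ with $v\in X_p$, and choose an offer of $v$ inside $X_{\reach(p)}$. This labelling is valid for the resulting graph, so every state of $X_z$ is winning.

The greatest solution is obtained by starting from $X_p=V$ for $p\ge1$ and applying the equations until nothing changes. Each $X_p$ shrinks at most $n$ times, and a new call is needed only when a set shrinks. This gives at most $1+nz\le nf(k,n)$ calls.
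\end{proof}

\begin{theorem}\label{thm:symbolic}
For every $\varepsilon>0$, and all $n,k$ for which $\min\{2^n,k!\}$ is sufficiently large,
\[
\min\{2^n,k!\}^{1-\varepsilon}\ \le\ \Calls(n,k)\ \le\ \min\{2^n,\ 2^{k+2}k!\,n^3\}.
\]
\end{theorem}

\begin{proof}
It remains to prove the lower bound. Let $N=\lfloor\min\{n,\log k!\}/(1+\varepsilon)\rfloor$, and take the butterfly arena of Lemma~\ref{lem:size} with a tester consisting of a single state. It has at most $n$ states and at most $k$ pairs. By Lemma~\ref{lem:encode}(a), there are $(d!)^s\ge2^N$ distinct sets $Y(\pi)$. All have size $\kappa=s(d-1)b/2$, and there are $2\kappa$ data states.

Let $G_*$ be the game in which the tester offers all sets of $\kappa+1$ data states. For each setting $\pi$, let $G_\pi$ be the game in which it also offers $Y(\pi)$. By Theorem~\ref{thm:butterfly}, Player~0 loses from the hub in $G_*$ and wins from the hub in every $G_\pi$.

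The forcing operators of $G_*$ and $G_\pi$ differ on a set $X$ only if $X$ contains $Y(\pi)$ and has at most $\kappa$ data states. In that case the data states in $X$ are exactly $Y(\pi)$. So each call distinguishes $G_*$ from at most one $G_\pi$. A correct solver must therefore make at least $2^N$ calls on $G_*$. Since $1/(1+\varepsilon)>1-\varepsilon$, the bound follows.
\end{proof}

\begin{remark}
Randomized solvers with error at most $1/3$ need $2^N/3$ calls in the worst case. Indeed, for each $\pi$, a run on $G_*$ must make a call that distinguishes $G_\pi$ with probability at least $1/3$.
\end{remark}

\subsection{Explicit Arenas}

The arenas in the last proof have exponentially many offers. We now use a tester of polynomial size, and obtain a conditional bound that applies to all algorithms.

\begin{theorem}\label{thm:circuit}
Let $0<\varepsilon<1$. Suppose that Rabin games can be solved in time $\max\{2^\ell,k!\}^{1-\varepsilon}\,|G|^{O(1)}$. Then satisfiability of a Boolean circuit $\Gamma$ with $N$ inputs can be decided in time $2^{(1-\varepsilon^2)N}|\Gamma|^{O(1)}$. This holds even if the assumed algorithm works only for turn-based games on graphs of out-degree at most two.
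\end{theorem}

\begin{proof}
We may assume that $N$ is large. Take the butterfly arena of Lemma~\ref{lem:size}. Distribute the $N$ variables among the switches, at most $\beta$ to each. Since $d!\ge2^\beta$, we can fix for each switch a surjection from the permutations of $[d]$ onto the assignments to its variables. Each setting then determines an assignment to all variables, and every assignment arises in this way.

By De Morgan's laws, with a constant-factor increase in size, we may assume that $\Gamma$ consists of AND and OR gates applied to literals. The tester has a state for each gate and each literal, and its root is the output. An AND gate has one offer, consisting of its inputs. An OR gate has one singleton offer for each input. A literal whose variable belongs to the switch $g$ has the offers $Y_g(\sigma)$, for all permutations $\sigma$ that make the literal true.

By Lemma~\ref{lem:encode}(a), $Y_g(\sigma)\subseteq Y(\pi)$ iff $\sigma=\pi_g$. So Player~0 can force a move from a literal into $Y(\pi)$ iff the literal is true under $\pi$. By induction over the gates, the tester accepts $Y(\pi)$ iff the assignment of $\pi$ satisfies $\Gamma$. By Theorem~\ref{thm:butterfly}, Player~0 wins from the hub iff $\Gamma$ is satisfiable.

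The game has size polynomial in $|\Gamma|$. To make it turn-based with out-degree at most two, replace each choice of an offer, and each choice of an element, by a binary tree of new states. Neither these states nor the tester states occur in any pair. Hence $\max\{2^\ell,k!\}\le2^{(1+\varepsilon)N}$, and the assumed algorithm runs in time $2^{(1-\varepsilon^2)N}|\Gamma|^{O(1)}$.
\end{proof}

By a theorem of Williams~\cite{Wil13}, a deterministic satisfiability algorithm of this speed would imply $\mathrm{NEXP}\not\subseteq\mathrm{P/poly}$. The reduction also covers other natural trade-offs.

\begin{corollary}\label{cor:trade}
Assume that there is no $\eta>0$ for which circuit satisfiability is decidable in time $2^{(1-\eta)N}|\Gamma|^{O(1)}$. Then Rabin games cannot be solved in time $f\cdot|G|^{O(1)}$ for any of the following functions $f$:
\begin{enumerate}
\item $2^{\alpha\ell}(k!)^{\alpha'}$, for constants $\alpha,\alpha'\ge0$ with $\alpha+\alpha'<1$;
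\item $\binom{\ell+k}{k}^{c}$, for a constant $c$;
\item $2^{c(r+k)}$, for a constant $c$.
\end{enumerate}
\end{corollary}

\begin{proof}
The first function is at most $\max\{2^\ell,k!\}^{\alpha+\alpha'}$. The games in the last proof have $\ell=O(N)$ and $k=O(N/\log N)$, so on them the second function is $2^{o(N)}$. They also have $r\le\varepsilon N$, so the third is at most $2^{N/2+o(N)}$ if we choose $\varepsilon$ with $c\varepsilon\le1/2$.
\end{proof}

The last item shows that, under this assumption, the Rabin number cannot replace $\ell$ in Corollary~\ref{cor:support}, even with a larger base. Table~\ref{tab:compare} lists the upper bounds.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\hline
\textbf{Algorithm} & \textbf{Time} & \textbf{Dependence on the alphabets}\\
\hline
Colourful universal trees \cite{MST24} & $(k!)^{1+o(1)}\,|G|^{O(1)}$ & polynomial\\
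Dynamic programming on graphs \cite{LKX25} & $2^{n(1+|\Sigma^0|)}\,|G|^{O(1)}$ & exponential\\
Memoized Rabin recursion \cite{DV26} & $2^{O(n)}\,|G|^{O(1)}$ & polynomial\\
Saturation (Theorem~\ref{thm:alg}) & $O(|G|+n^32^n)$ & additive\\
Saturation on the support (Corollary~\ref{cor:support}) & $O(2^\ell(|G|+\ell^3))$ & linear in $|G|$\\
\hline
\end{tabular}
\caption{Bounds for arenas with $n$ states, $k$ pairs, and support of size $\ell$. The first two algorithms are applied to the graph with a vertex for each state and for each state--action pair.}
\label{tab:compare}
\end{table}

\section{Conclusions}

Rabin's recursion does not need to remember its target. One stored set per safe set is enough, and this yields a $2^n$ algorithm, up to polynomial factors, for arbitrary alphabets. Choosing the better of this algorithm and a progress-measure algorithm is optimal up to lower-order terms in two senses. It is unconditionally optimal for symbolic solvers over unrestricted alphabets, in terms of $n$ and $k$. It is optimal for all algorithms in terms of $\ell$ and $k$, unless circuit satisfiability admits an exponential speedup.

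Several questions remain. Theorem~\ref{thm:circuit} uses many states outside the support, so it does not exclude time $(2-\varepsilon)^n|G|^{O(1)}$ on explicit arenas. Our algorithm uses exponential space, and it would be useful to know how many table entries are needed in practice when they are computed on demand. Finally, our hard games are not derived from temporal formulas. A symbolic solver could still beat these bounds on the games that arise in synthesis, but it would have to use more of their structure than the numbers of states and pairs.

\end{document}
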